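# Attainable Efficiency Bounds and an Optimal GMM Estimator for Sequential Non-monotone Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest attainable asymptotic variance in moment models whose variables are collected in $T$ stages and may be missing at any stage. The moment function need not be additively separable, and sequential missingness at random may be imposed on any subset of the response histories. A recursion on the tree of histories characterizes the identified moments. The same recursion, restricted to histories whose Hölder smoothness exceeds half their dimension, decides whether root-$n$ estimation is possible. Away from equality in this smoothness condition, we obtain the exact local asymptotic minimax variance and a doubly robust AIPW-GMM estimator that attains it. This variance can strictly exceed the classical semiparametric bound. The results correct and extend the two-stage efficiency theorem of Yang (2022).

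*Keywords:* Non-monotone missingness; AIPW; GMM; local asymptotic minimax risk.

## 1 Introduction

This paper concerns variables $X_1,\dots,X_T$ that are recorded one after another, together with fully observed covariates $W$. Let $R_t$ indicate that $X_t$ is observed. A unit may skip a stage and return later, so the missingness is non-monotone.

Chaudhuri and Guilkey (2016) study moment models in which response depends only on $W$. For $T=2$, Yang (2022) allows $R_2$ to depend also on $X_1$ whenever $X_1$ is observed. This Sequential Missing at Random (SMAR) assumption describes one of the randomized monotone mechanisms of Robins and Gill (1997). For moments of the form $g_1(X_1,W;\beta)+g_2(X_2,W;\beta)$, Yang constructs a doubly robust augmented inverse-probability-weighted (AIPW) GMM estimator. Theorem 4.4 of that paper states that its variance is the efficiency bound.

That variance is not the bound in general. In our running example it is $25\sigma^2/8$, while $2\sigma^2$ is attainable. Substituting the correct classical bound does not settle the problem either. If the nuisance functions in the same example are allowed to be rough, root-$n$ estimation remains possible, but the best locally uniform variance is $10\sigma^2$.

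We find the attainable bound in general. Consider a response history at which SMAR is imposed and $d$ continuous variables have been observed. Suppose its propensity has Hölder exponent $\alpha$ and the full-data density has exponent $\gamma$. If $\alpha+\gamma>d/2$, the restriction at that history can be fully exploited. If $\alpha+\gamma<d/2$, the bound is the same as if response there were nonignorable. Theorem 4.3 proves this simultaneously for all histories. The paper makes three contributions.

First, it removes the two-stage and separability restrictions and lets SMAR fail on an arbitrary set of histories. Other ways of making part of a mechanism ignorable appear in Harel and Schafer (2009) and Zhou, Little and Kalbfleisch (2010). For our models we characterize exactly which moments are identified.

Second, it gives the exact minimax constant, including when the classical bound is unattainable. Under missingness at random, the classical bound has a known operator representation (Robins, Rotnitzky and Zhao, 1994; Tsiatis, 2006). Berrett (2024) attains it for non-monotone data with known sampling shifts, with extensions to parametric shifts and covariate-dependent missingness. Xu et al. (2025) develop closed-form approximations, and Bolouri (2026) treats monotone sequential data. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds need not be attainable. For one missing outcome, the threshold $d/2$ is due to Robins et al. (2008, 2009) and Liu et al. (2017), and the root-$n$ rate is lost below it. With non-monotone data the rate can survive below the threshold, because other branches carry information about the same variables. We determine when it survives and at what variance.

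Third, it provides an estimator that attains the bound. The sieve conditions in Yang (2022, Corollary A.1) require each nuisance function to have smoothness above $7/4$ times its dimension. We require $\alpha+\gamma>d/2$, and only at the histories that are reweighted. The construction draws on recursive estimation of weights (Chernozhukov et al., 2022), separate samples for separate nuisances (Newey and Robins, 2018), and the higher-order Gram matrix correction of Liu et al. (2017). Robins et al. (2016) study higher-order estimators for monotone multistage data.

Section 2 sets out the model, and Section 3 treats identification. Section 4 contains the estimator and the main theorem. Section 5 computes the bound in examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and Missing Pattern

Fix $T$ and let $Z=(W,X_1,\dots,X_T)$. Each of these blocks takes values in the product of a finite set and a unit cube, either of which may be trivial. Let $\nu$ be the uniform probability measure on the sample space, and let $f$ be the $\nu$-density of $Z$. We observe $n$ independent copies of
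$$O=(W,R_1,\dots,R_T,R_1X_1,\dots,R_TX_T).$$
The parameter $\beta^0\in\mathcal B\subset\mathbb R^{d_\beta}$ satisfies
$$\mathrm E[g(Z;\beta^0)]=0,$$
where $g$ has $d_g\ge d_\beta$ components. Write $g^0=g(\cdot;\beta^0)$ and $G=\mathrm E[\partial g(Z;\beta^0)/\partial\beta']$.

A *history* is a binary string $v$ of length at most $T$. Histories of length $T$ are *patterns*, denoted by $r$. Shorter histories are *nodes*, and they form the set $\mathcal V$. The root is $\varnothing$, and the children of $v$ are $v0$ and $v1$.

Let $I_v$ indicate that the response sequence begins with $v$. Put $\operatorname{obs}(v)=\{t:v_t=1\}$ and $Z_v=(W,(X_t)_{t\in\operatorname{obs}(v)})$, and let $d_v$ be the number of continuous coordinates of $Z_v$. The stagewise and cumulative propensities are
$$p_{j|v}=\Pr[I_{vj}=1\mid Z,I_v=1],\qquad p_v=\Pr[I_v=1\mid Z].$$

Let $\nu_t$ be the operator that integrates out $X_t$ under $\nu$. Every $h\in L^2(\nu)$ has the orthogonal Hoeffding decomposition
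$$h=\sum_{A\subseteq\{1,\dots,T\}}h_A,\qquad h_A=\prod_{t\in A}(1-\nu_t)\prod_{t\notin A}\nu_t\,h .$$
The function $h$ depends only on $Z_v$ if and only if $h_A=0$ for all $A\not\subseteq\operatorname{obs}(v)$. This decomposition does not involve the unknown law.

Let $\Pi_J$ be the $L^2(\nu)$ projection onto functions that, for each value of the discrete coordinates, are polynomials of degree at most $J$ in each continuous coordinate. It commutes with every $\nu_t$, and $\Pi_Jh\to h$ in $L^2(\nu)$. We write $\|\cdot\|_2$ for the $L^2(\nu)$ norm and $\|\cdot\|_P$ for the $L^2$ norm under the true law $P$ of $(Z,R)$.

### 2.1 Running Example

Let $T=2$, with no covariates, and let $g=X_2-\beta$. At the true law, $X_1$ and $X_2$ are independent and uniform, $\operatorname{Var}(X_2)=\sigma^2$, and
$$p_1=\tfrac12,\qquad p_{1|1}=\tfrac45,\qquad p_{1|0}=\tfrac15 .$$
The researcher knows neither the density nor the propensities. At this law, the moment function of Yang (2022) is $(I_{11}/p_{1|1}+I_{01}/p_{1|0})(X_2-\beta^0)$, with variance $25\sigma^2/8$.

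## 3 A Branchwise Sequential Missing at Random Assumption

Fix a set $\mathcal M\subseteq\mathcal V$ of nodes at which response is assumed ignorable. The following three assumptions define the model throughout.

**Assumption SMAR($\mathcal M$).** For $v\in\mathcal M$, the propensity $p_{1|v}$ depends only on $Z_v$.

**Assumption Overlap.** The density $f$ and all $p_{j|v}$ are bounded away from zero.

**Assumption Smoothness.** For given positive exponents, $f\in C^\gamma$ and $p_{1|v}\in C^{\alpha_v}$. For $v\notin\mathcal M$ we take $\alpha_v=\gamma$.

Here $C^s$ is the Hölder space in the continuous coordinates: derivatives up to order $\lceil s\rceil-1$ are bounded, and the highest ones are Hölder of order $s-\lceil s\rceil+1$. The case $T=2$, $\mathcal M=\mathcal V$ of the first assumption is the SMAR assumption of Yang (2022). At nodes outside $\mathcal M$, response may depend on all of $Z$.

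For a set $\mathcal S\subseteq\mathcal M$, define families of subsets of $\{1,\dots,T\}$ backward from the patterns:
$$
\mathcal K_r=\{A:A\subseteq\operatorname{obs}(r)\},\qquad
\mathcal K_v=\begin{cases}\mathcal K_{v0}\cup\mathcal K_{v1},&v\in\mathcal S,\\ \mathcal K_{v0}\cap\mathcal K_{v1},&v\notin\mathcal S.\end{cases}\tag{3.1}
$$
Call $h$ *$\mathcal S$-admissible* if $h_A=0$ for every $A\notin\mathcal K_\varnothing$.

The recursion describes a game. One player chooses the next response at nodes in $\mathcal S$, and an opponent chooses it elsewhere. Then $A\in\mathcal K_\varnothing$ exactly when the first player can force all variables in $A$ to be observed.

To estimate the mean of an admissible function, we distribute it over the patterns. A *flow* is a family $u=(u_v)$ in $L^2(\nu)$, indexed by histories, such that each $u_r$ depends only on $Z_r$ and
$$u_v=u_{v0}+u_{v1}\quad(v\in\mathcal S),\qquad u_v=u_{v0}=u_{v1}\quad(v\in\mathcal V\setminus\mathcal S).\tag{3.2}$$
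Its *root* is $u_\varnothing$. A flow with root zero is *null*. Define weights by $w_\varnothing=1$, with $w_{vj}=w_v/p_{j|v}$ for $v\in\mathcal S$ and $w_{vj}=w_v$ otherwise. Set
$$\Phi(u)=\sum_r I_rw_ru_r .$$
Since $\mathcal S\subseteq\mathcal M$, the weights are identified and $\Phi(u)$ is a function of $O$.

**Proposition 3.1.** *Every flow satisfies $\mathrm E[\Phi(u)\mid Z]=u_\varnothing$. A function $h\in L^2(\nu)$ is the root of a flow if and only if it is $\mathcal S$-admissible. In that case one can take*
$$u_v=\sum_{A\in\mathcal K_\varnothing}c_v^Ah_A,\tag{3.3}$$
*where the constants $c_v^A\in\{0,1\}$ depend on $\mathcal S$ but not on $h$ or $P$.*

**Theorem 3.1.** *Let $h\in L^2(\nu)$, and impose no moment restriction. If $h$ is $\mathcal M$-admissible, the law of $O$ determines $\mathrm E[h]$. Otherwise, for every law in the model, another law in the model has the same distribution of $O$ and a different value of $\mathrm E[h]$.*

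## 4 An Optimal AIPW-GMM Estimator and Its Statistical Properties

Call a node $v\in\mathcal M$ *smooth* if $\alpha_v+\gamma>d_v/2$, and *rough* if $\alpha_v+\gamma<d_v/2$. We develop the estimator for a general $\mathcal S\subseteq\mathcal M$. The optimal choice will be the set of smooth nodes.

**Assumption M.** The set $\mathcal B$ is compact and convex, with $\beta^0$ in its interior. Both $g$ and $\partial g/\partial\beta'$ are jointly continuous, and $\sup_\beta\|g(\cdot;\beta)\|_{C^\gamma}<\infty$. The matrix $\mathrm E[g^0g^{0\prime}]$ is positive definite.

We maintain this assumption from now on.

### 4.1 The Moment Condition

Let the columns of $H$ be a basis of
$$\{x\in\mathbb R^{d_g}:x'g^0\text{ is }\mathcal S\text{-admissible}\}.$$
If all moments are admissible, take $H$ to be the identity. Flows of vector-valued functions are understood componentwise. Define
$$
u^*=\mathop{\arg\min}_{u:\ u_\varnothing=H'g^0}\mathrm E|\Phi(u)|^2,\qquad \varphi=\Phi(u^*),\qquad V=\mathrm E[\varphi\varphi'],
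$$
and
$$\mathcal I_{\mathcal S}=G'HV^{-1}H'G.\tag{4.1}$$
If $H$ has no columns, set $\mathcal I_{\mathcal S}=0$.

For $v\in\mathcal S$ and $j\in\{0,1\}$, let $a_{vj}(Z_v)$ and $m_{vj}(Z_v)$ be working versions of
$$1/p_{j|v}\qquad\text{and}\qquad\mu_{vj}(u)=\mathrm E[u_{vj}\mid Z_v,I_v=1].$$
Define $\omega_v$ as $w_v$ was defined, with $a_{vj}$ in place of $1/p_{j|v}$. The AIPW moment is
$$
\Psi(O;u,a,m)=\sum_rI_r\omega_ru_r+\sum_{v\in\mathcal S}\sum_{j=0}^1(I_v\omega_v-I_{vj}\omega_{vj})m_{vj}.\tag{4.2}
$$

**Proposition 4.1.** *The minimizer $u^*$ exists and is unique, and $V$ is positive definite. If $a_{vj}=1/p_{j|v}$ and $m_{vj}=\mu_{vj}(u^*)$, then $\Psi(O;u^*,a,m)=\varphi$.*

### 4.2 Double Robustness

**Theorem 4.1.** *For every flow $u$, bounded $a$ and square-integrable $m$,*
$$
\mathrm E[\Psi(O;u,a,m)]-\mathrm E[u_\varnothing]
=\sum_{v\in\mathcal S}\sum_{j=0}^1\mathrm E\big[I_v\omega_v(p_{j|v}a_{vj}-1)(\mu_{vj}(u)-m_{vj})\big].\tag{4.3}
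$$

The moment is therefore correctly centered if, for each pair $(v,j)$, either $a_{vj}$ or $m_{vj}$ is correct. The correct component may differ across pairs, as in the sequential double robustness of Luedtke et al. (2017). No propensity outside $\mathcal S$ has to be specified.

### 4.3 Estimation and Asymptotic Properties

The estimator uses the admissible moments, so we impose the usual GMM identification conditions on them.

**Assumption I.** The components of $H'g(\cdot;\beta)$ are $\mathcal S$-admissible for all $\beta\in\mathcal B$. The only zero of $\mathrm E[H'g(Z;\beta)]$ is $\beta^0$, and $H'G$ has full column rank.

Let $u(\beta)$ be the flow (3.3) with root $H'g(\cdot;\beta)$. Suppose all nodes in $\mathcal S$ are smooth. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)(\alpha_v+\gamma)>d_v/2$ for all $v\in\mathcal S$, and choose an integer $L>1/\epsilon$.

Split the sample into three folds of nearly equal size. They take the roles of pilot, weight and evaluation fold in cyclic rotation.

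**Step 1 (pilot fold).** Put $J=\lceil\log n\rceil$ and cut each continuous coordinate into $J$ equal intervals. Together with the patterns and discrete coordinates, this partitions the sample space of $O$. Let $\tilde P$ be the histogram estimate of the law of $O$, with one added to every cell count. Compute $\tilde w$ and $\tilde\Phi$ from the propensities $\tilde P[I_{vj}=1\mid Z_v,I_v=1]$.

Let $\tilde\beta$ minimize $|\tilde{\mathrm E}\,\tilde\Phi(u(\beta))|$. Among null flows with entries in the range of $\Pi_J$, let $\hat u$ minimize $\tilde{\mathrm E}|\tilde\Phi(u(\tilde\beta)+\hat u)|^2$. This is a finite-dimensional least squares problem. With $\tilde\varphi=\tilde\Phi(u(\tilde\beta)+\hat u)$, set
$$\hat V=\tilde{\mathrm E}[\tilde\varphi\tilde\varphi'],\qquad \hat m_{vj}=\Pi_J\,\tilde{\mathrm E}[\tilde\varphi/\tilde w_{vj}\mid Z_v,I_{vj}=1].$$

**Step 2 (weight fold).** Divide this fold into blocks of nearly equal size, giving $L+1$ separate blocks to each pair $(v,j)$ with $v\in\mathcal S$. Write $\mathbb P_0,\dots,\mathbb P_L$ for the averages over the blocks of a given pair. Process the nodes in order of length, so that $\hat\omega_v$ is available when $v$ is reached.

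Cut each continuous coordinate of $Z_v$ into $k_v=\lceil n^{(1-\epsilon)/d_v}\rceil$ equal intervals. On each resulting cell, separately for each discrete value, take an $L^2(\nu)$-orthonormal basis of the polynomials of degree at most $\lceil\max(\alpha_v,\gamma)\rceil$. Stack these functions in a vector $b(Z_v)$. If $d_v=0$, use normalized indicators. Starting from $\theta_0=0$, compute
$$
\hat\Sigma=\mathbb P_0[I_{vj}\hat\omega_vbb'],\qquad
\theta_l=\theta_{l-1}+\hat\Sigma^{-1}\mathbb P_l\big[\hat\omega_vb\,(I_v-I_{vj}b'\theta_{l-1})\big]\quad(1\le l\le L).\tag{4.4}
$$
Set $\hat a_{vj}=b'\theta_L$. A generalized inverse is used whenever an estimated matrix is singular.

**Step 3 (evaluation).** Let $\hat g(\beta)$ be the average of $\Psi(O_i;u(\beta)+\hat u,\hat a,\hat m)$ over all observations, each evaluated with the estimates from the other two folds. Using any of the three matrices $\hat V$, set
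$$\hat\beta\in\mathop{\arg\min}_{\beta\in\mathcal B}\hat g(\beta)'\hat V^{-1}\hat g(\beta),\qquad \hat G=\partial\hat g(\hat\beta)/\partial\beta'.$$

**Theorem 4.2.** *Suppose all nodes in $\mathcal S$ are smooth and Assumption I holds. Let $P_n$ be laws in the model whose densities and propensities have bounded Hölder norms and converge uniformly to those of $P$. Let $\beta_n\in\mathcal B$ satisfy $\mathrm E_{P_n}[g(Z;\beta_n)]=0$. Then, under $P_n$,*
$$
\sqrt n(\hat\beta-\beta_n)=-\mathcal I_{\mathcal S}^{-1}G'HV^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(O_i)-\mathrm E_{P_n}\varphi\}+o_p(1)\ \to_d\ N(0,\mathcal I_{\mathcal S}^{-1}),
$$
*and $\hat G'\hat V^{-1}\hat G\to_p\mathcal I_{\mathcal S}$.*

No rate is imposed on the convergence of $P_n$ to $P$.

### 4.4 The Attainable Efficiency Bound

Let $\mathcal N_\delta$ consist of the pairs $(\bar P,\bar\beta)$ such that $\bar P$ is in the model, $\bar\beta\in\mathcal B$, $\mathrm E_{\bar P}[g(Z;\bar\beta)]=0$, and
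$$\|\bar f-f\|_{C^\gamma}+\sum_{v\in\mathcal V}\|\bar p_{1|v}-p_{1|v}\|_{C^{\alpha_v}}\le\delta .$$
Let $\ell\ge0$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. For a contrast $c\ne0$ and an estimator $\check\beta$, define
$$\mathrm{Risk}_{n,\delta}(\check\beta)=\sup_{(\bar P,\bar\beta)\in\mathcal N_\delta}\mathrm E_{\bar P}\,\ell\big(\sqrt n\,c'(\check\beta-\bar\beta)\big).$$

**Theorem 4.3.** *Suppose $\alpha_v+\gamma\ne d_v/2$ for every $v\in\mathcal M$, and let $\mathcal S$ be the set of smooth nodes.*

*(a) If $H'G$ has full column rank, then for every $\delta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\beta}\mathrm{Risk}_{n,\delta}(\check\beta)\ \ge\ \mathrm E\,\ell\big(N(0,c'\mathcal I_{\mathcal S}^{-1}c)\big),$$
*where the infimum is over all estimators.*

*(b) Under Assumption I, the estimator of Section 4.3 attains this bound:*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\mathrm{Risk}_{n,\delta}(\hat\beta)=\mathrm E\,\ell\big(N(0,c'\mathcal I_{\mathcal S}^{-1}c)\big).$$

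*(c) If $H'G\dot\beta=0$ and $c'\dot\beta\ne0$ for some $\dot\beta$, the limit inferior in (a) equals $\sup\ell$ for every $\delta>0$. Hence, when the rank condition fails, no estimator of $\beta$ is root-$n$ consistent uniformly over $\mathcal N_\delta$.*

At a given law, the bound depends on $\mathcal M$ and the exponents only through $\mathcal S$. In this sense an ignorable but rough node is worth exactly as much as a nonignorable one. When $\mathcal S=\mathcal V$, the matrix $V$ is the smallest variance of an observed-data function with conditional mean $g^0$ given $Z$, and (4.1) gives the classical bound.

The proofs of (a) and (c) use only that all nodes in $\mathcal M\setminus\mathcal S$ are rough. If some nodes satisfy $\alpha_v+\gamma=d_v/2$, including them in $\mathcal S$ gives a lower bound, and Theorem 4.2 can be applied with them excluded. We do not determine the exact value in that case.

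## 5 Closed-Form Examples

### 5.1 Independent Variables

Suppose the true density is $f\equiv1$ and the true propensities are constant. Set $\kappa_r(A)=1$ if $A\subseteq\operatorname{obs}(r)$, and $\kappa_r(A)=\infty$ otherwise. At nodes, set
$$
\kappa_v(A)=\begin{cases}\big(\sum_jp_{j|v}/\kappa_{vj}(A)\big)^{-1},&v\in\mathcal S,\\[2pt] \sum_jp_{j|v}\,\kappa_{vj}(A),&v\notin\mathcal S,\end{cases}\tag{5.1}
$$
with $1/\infty=0$ and $1/0=\infty$. Removing a node from $\mathcal S$ thus replaces a harmonic mean by an arithmetic mean.

**Proposition 5.1.** *At such a law, with $h=H'g^0$,*
$$V=\sum_{A\in\mathcal K_\varnothing}\kappa_\varnothing(A)\int h_Ah_A'\,d\nu .$$

In the running example only $A=\{2\}$ contributes, and we obtain the following values.

| Nodes in $\mathcal S$ | $V/\sigma^2$ | Value |
|---|---|---|
| $\varnothing,0,1$ | $1/(p_{11}+p_{01})$ | $2$ |
| $\varnothing,1$ | $1/p_{11}$ | $5/2$ |
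| $0,1$ | $p_1/p_{1\mid1}+p_0/p_{1\mid0}$ | $25/8$ |
| $\varnothing,0$ | $1/p_{01}$ | $10$ |

Take $\mathcal M=\mathcal V$. If both variables are binary, the model is finite-dimensional and every node is smooth. Theorem 4.2 then gives a regular estimator with variance $2\sigma^2<25\sigma^2/8$, which contradicts Theorem 4.4 of Yang (2022). The proof there lets the score components for patterns $11$, $10$ and $01$ vary separately, although the last two are conditional expectations of the first. In this example, Yang's variance is instead the bound obtained when first-stage ignorability is dropped, shown in the third row.

If $X_1$ is continuous and $\alpha_1+\gamma<d_1/2$, the last row applies. The attainable variance is then five times the classical bound.

### 5.2 The Role of Additive Separability

The next result does not require independence or constant propensities.

**Proposition 5.2.** *Let $T=2$ and $\mathcal S=\{\varnothing,0\}$. A function is admissible if and only if it is additively separable in $(X_1,W)$ and $(X_2,W)$. If $g^0=g_1(X_1,W)+g_2(X_2,W)$, then*
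$$V=\operatorname{Var}(\mathrm E[g^0\mid W])+\mathrm E\Big[\frac{\operatorname{Var}(g_1\mid W)}{p_1}\Big]+\mathrm E\Big[\frac{\operatorname{Var}(g_2\mid W)}{p_{01}}\Big].$$

This regime arises when adding $X_1$ to the conditioning set crosses the smoothness threshold. By Theorem 4.3(c), separability of $g^0$ is then necessary for uniform root-$n$ estimation in a just-identified model. With more stages, smoothness determines the highest usable order of interaction.

**Corollary 5.1.** *Let $\mathcal M=\mathcal V$, with no covariates, scalar continuous $X_t$, and $\alpha_v\equiv\alpha$. Suppose $2(\alpha+\gamma)$ is not an integer. Put $k=\min\{T,\lceil2(\alpha+\gamma)\rceil\}$ and let $\mathcal S$ be the set of smooth nodes. Then $h$ is admissible if and only if $h_A=0$ whenever $|A|>k$.*

*If also $f\equiv1$, all stagewise propensities equal $1/2$, and $g=X_T-\beta$, the attainable variance is*
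$$\frac{2\operatorname{Var}(X_T)}{\Pr[\operatorname{Binomial}(T-1,1/2)\le k-1]}.$$

As smoothness increases, this variance falls through $T$ distinct values, from $2^T\operatorname{Var}(X_T)$ to the classical bound $2\operatorname{Var}(X_T)$.

## 6 Conclusion

Under sequential non-monotone missingness, the histories at which response is ignorable determine which moments are identified. Those at which it is also sufficiently smooth determine whether root-$n$ estimation is possible and the best attainable variance. An AIPW-GMM estimator that reweights only at the latter histories attains that variance.

The analysis is asymptotic and treats $T$ and the smoothness exponents as given. It assumes compact support and a positive density for all of $Z$, and positive probability for every pattern. These support conditions are stronger than those of Yang (2022). The exact constant on the boundary $\alpha_v+\gamma=d_v/2$ is not obtained here.

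## Appendix A. Sieve First Stage Estimation

We work under the conditions of Theorem 4.2. Stochastic orders refer to $P_n$. The symbol $\mathrm E_n$ denotes expectation over a new observation from $P_n$, with all estimates held fixed. Constants $C$ do not depend on $n$.

**Lemma A.1 (pilot).** *We have $\tilde\beta\to_p\beta^0$ and $\hat V\to_pV$. In $L^2(\nu)$, $u_v(\beta^0)+\hat u_v\to_pu_v^*$ and $\hat m_{vj}\to_p\mu_{vj}(u^*)$. The $C^\gamma$ norms of $\hat u_v$ and $\hat m_{vj}$ are $O_p((\log n)^C)$.*

*Proof.* The number of histogram cells is bounded by a power of $\log n$, and their diameters tend to zero. The density of $O$ under $P_n$ converges uniformly to its continuous, positive density under $P$. By Hoeffding's inequality and a union bound, the density of $\tilde P$ converges uniformly in probability to the same limit. Hence $\tilde w_v\to_pw_v$ uniformly.

By Proposition 3.1, $\tilde{\mathrm E}\tilde\Phi(u(\beta))\to_p\mathrm E[H'g(Z;\beta)]$ uniformly in $\beta$. Thus $\tilde\beta\to_p\beta^0$. Also, uniformly over flows,
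$$\tilde{\mathrm E}|\tilde\Phi(u)|^2=(1+o_p(1))\|\Phi(u)\|_P^2 .$$
By Overlap and (3.2), $\|\Phi(u)\|_P$ is equivalent to $\max_v\|u_v\|_2$.

Put $u^\circ=u^*-u(\beta^0)$. Applying $\Pi_J$ to every entry gives a null flow $\Pi_Ju^\circ$ that converges to $u^\circ$. Comparing $\hat u$ with this candidate yields
$$\|\Phi(u(\beta^0)+\hat u)\|_P^2\le\|\varphi\|_P^2+o_p(1).$$
By optimality of $u^*$, the left side equals $\|\varphi\|_P^2+\|\Phi(\hat u-u^\circ)\|_P^2$. Therefore $\hat u\to_pu^\circ$, $\|\tilde\varphi-\varphi\|_P\to_p0$ and $\hat V\to_pV$.

Lemma B.1 below and ignorability at $v$ give
$$\mathrm E[\varphi/w_{vj}\mid Z_v,I_{vj}=1]=\mathrm E[u^*_{vj}\mid Z_v,I_{vj}=1]=\mu_{vj}(u^*).$$
The conditional expectation operators under $\tilde P$ converge in norm to those under $P$. Since $\Pi_J$ is a contraction converging strongly to the identity, $\hat m_{vj}\to_p\mu_{vj}(u^*)$.

Finally, the Markov and Nikolskii inequalities give $\|q\|_{C^\gamma}\le CJ^C\|q\|_2$ for $q$ in the range of $\Pi_J$. This proves the last claim. $\square$

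**Lemma A.2 (weights).** *For every history, $\|\hat\omega_v-w_v\|_\infty\to_p0$. There is $\epsilon_0>0$ with the following property. If $v\in\mathcal S$ and the function $\psi(Z_v)$ is determined by the pilot fold and $(P_n,\beta_n)$, then*
$$\mathrm E_n[(I_{vj}\hat\omega_{vj}-I_v\hat\omega_v)\psi]=O_p\big(n^{-1/2}\|\psi\|_2+n^{-1/2-\epsilon_0}\|\psi\|_{C^\gamma}\big).\tag{A.1}$$

*Proof.* We use induction on the length of $v$. Weights do not change at nodes outside $\mathcal S$, so fix $v\in\mathcal S$ and $j$. Condition on the pilot fold and the blocks used at ancestors of $v$. By induction, we may restrict to an event of probability tending to one on which $\hat\omega_v$ lies between two positive constants.

For functions of $Z_v$, put $\langle h_1,h_2\rangle=\mathrm E_n[I_{vj}\hat\omega_vh_1h_2]$. This inner product has a $\nu$-weight bounded above and away from zero. Let $a$ be the inverse propensity of the pair $(v,j)$ under $P_n$. Then $\mathrm E_n[I_v\hat\omega_vh]=\langle a,h\rangle$, so the left side of (A.1) is $\langle\hat a_{vj}-a,\psi\rangle$.

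Let $K=\dim b\le Cn^{1-\epsilon}$. The matrix $\Sigma=\langle b,b'\rangle$ is block diagonal. Its blocks have bounded size, and its eigenvalues are bounded above and away from zero. Because the basis is local,
$$\|b'x\|_\infty\le C\sqrt K\,|x|_\infty,\qquad|\langle b,h\rangle|_\infty\le CK^{-1/2}\|h\|_\infty .$$
Thus the projection $\Pi h=b'\Sigma^{-1}\langle b,h\rangle$ is bounded in the supremum norm. Taylor approximation on each cell gives
$$\|a-\Pi a\|_\infty\le Ck_v^{-\alpha_v},\qquad\|\psi-\Pi\psi\|_\infty\le Ck_v^{-\gamma}\|\psi\|_{C^\gamma}.\tag{A.2}$$
Both errors are zero if $d_v=0$.

Write $\Pi a=b'\theta^*$, so that $\sqrt K|\theta^*|_\infty\le C$. The population counterpart of the average in (4.4) is $\Sigma(\theta^*-\theta_{l-1})$. Hence
$$\theta_l-\theta^*=D(\theta_{l-1}-\theta^*)+\hat\Sigma^{-1}\varepsilon_l,\qquad D=\mathrm{Id}-\hat\Sigma^{-1}\Sigma,\tag{A.3}$$
where $\varepsilon_l$ is a centered average given the earlier blocks.

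Put $\rho_n=(K\log n/n)^{1/2}$. The matrix $\hat\Sigma-\Sigma$ has $O(K)$ nonzero entries, whose summands have size and variance at most $CK$. By Bernstein's inequality, its largest entry is $O_p(\rho_n)$. The block structure then gives $\hat\Sigma^{-1}=O_p(1)$ and $D=O_p(\rho_n)$, in both the Euclidean and the maximum operator norms.

Let $U_l=1+\|b'\theta_{l-1}\|_\infty$. The summands of $\varepsilon_l$ have entries bounded by $CU_l\sqrt K$ and conditional covariance at most $CU_l^2\,\mathrm{Id}$. Bernstein's inequality, (A.3) and induction on $l$ give
$$U_l=O_p(1),\qquad\sqrt K|\varepsilon_l|_\infty=O_p(\rho_n),\qquad\sqrt K|\theta_l-\theta^*|_\infty=O_p(\rho_n)\qquad(1\le l\le L).$$
Together with (A.2), this shows $\|\hat a_{vj}-a\|_\infty\to_p0$, which completes the induction for the weights.

For (A.1), let $x=\langle b,\psi\rangle$, so that $|x|\le C\|\psi\|_2$. Iterating (A.3),
$$
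\langle\hat a_{vj}-a,\psi\rangle=-x'D^L\theta^*+\sum_{l=1}^Lx'D^{L-l}\hat\Sigma^{-1}\varepsilon_l+\langle\Pi a-a,\psi-\Pi\psi\rangle .
$$
The first term is $O_p(|x|\rho_n^L)$, and $\rho_n^L=o(n^{-1/2})$ because $L\epsilon>1$. In the sum, the coefficient of $\varepsilon_l$ is determined before block $l$ is used. The covariance bound therefore makes each term $O_p(|x|n^{-1/2})$. By (A.2) and the choice of $\epsilon$, the last term is $O(n^{-1/2-\epsilon_0}\|\psi\|_{C^\gamma})$ for some $\epsilon_0>0$. $\square$

## Appendix B. Proofs

### B.1 Two Auxiliary Lemmas

For a square-integrable $\phi(O)$, write $\phi_v=\mathrm E[\phi\mid Z,I_v=1]$. Put $\xi_v=I_{v1}/p_{1|v}-I_{v0}/p_{0|v}$. For a collection $e=(s,(e_v)_{v\in\mathcal V\setminus\mathcal S})$ of functions in $L^2(\nu)$, define
$$S(e)=\mathrm E\Big[s(Z)+\sum_{v\in\mathcal V\setminus\mathcal S}\xi_ve_v(Z)\ \Big|\ O\Big].$$
When $\mathrm E s=0$, this is an observed-data score in the model that leaves response unrestricted outside $\mathcal S$.

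**Lemma B.1.** *For $h\in L^2(\nu)$ and square-integrable $\phi(O)$, the following are equivalent:*

1. *$\phi=\Phi(u)$ for a flow $u$ with root $h$.*
2. *$\phi_\varnothing=h$, and $\phi_{v0}=\phi_{v1}$ for all $v\in\mathcal V\setminus\mathcal S$.*
3. *$\mathrm E[\phi S(e)]=\mathrm E[hs]$ for all $e$.*

*In that case $\phi_v=w_vu_v$. In particular, $\{\Phi(u):u\text{ null}\}$ is the orthogonal complement of the range of $S$.*

*Proof.* We always have $\phi=\sum_rI_r\phi_r(Z_r)$ and $\phi_v=\sum_jp_{j|v}\phi_{vj}$. Under 1, backward induction gives $\phi_v=w_vu_v$, which implies 2. Under 2, the functions $u_v=\phi_v/w_v$ form a flow, which gives 1. The equivalence of 2 and 3 follows from
$$\mathrm E[\phi S(e)]=\mathrm E[\phi_\varnothing s]+\sum_{v\in\mathcal V\setminus\mathcal S}\mathrm E[p_v(\phi_{v1}-\phi_{v0})e_v].\qquad\square$$

We will use the following consequence of the subadditivity of squared Hellinger distance.

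**(F)** On a fixed finite measure space, suppose two probability densities are bounded away from zero and differ uniformly by $o(n^{-1/2})$. Then their $n$-fold products are at total variation distance $o(1)$.

The next lemma is a version of the mixture bound of Robins et al. (2009).

**Lemma B.2.** *Partition a fixed finite measure space into $K$ cells of measure at most $C/K$, where $n/K\to0$. Suppose that*
$$q_\lambda=q+\sum_{i=1}^K\lambda_iA_i,\qquad \bar q_\lambda=\bar q+\sum_{i=1}^K\lambda_i\bar A_i$$
*are probability densities for every $\lambda\in\{-1,1\}^K$, with $A_i$ and $\bar A_i$ vanishing outside cell $i$. Assume $C^{-1}\le q\le C$, $\|q-\bar q\|_\infty=o(n^{-1/2})$, and*
$$|A_i|,|\bar A_i|\le x_n\to0,\qquad|A_i-\bar A_i|\le y_n,\qquad x_ny_n=O(n^{-1/2}).$$
*Then the uniform mixtures over $\lambda$ of $q_\lambda^{\otimes n}$ and of $\bar q_\lambda^{\otimes n}$ are at total variation distance $o(1)$.*

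*Proof.* Changing one sign shows that each $A_i$ and $\bar A_i$ integrates to zero. By (F), we may therefore replace $\bar q$ by $q$.

It suffices to compare samples whose size is Poisson with mean $2n$, since these contain a sample of size $n$ with probability tending to one. Under either Poisson mixture, the cells are independent. The number $N$ of points in a given cell is Poisson with mean $O(n/K)$.

Relative to the Poisson process of intensity $2nq$, the first mixture has density
$$\Lambda=\frac12\prod_{l=1}^N\Big(1+\frac{A_i}{q}(z_l)\Big)+\frac12\prod_{l=1}^N\Big(1-\frac{A_i}{q}(z_l)\Big)$$
on cell $i$. Define $\bar\Lambda$ similarly. For large $n$, $\Lambda\ge2^{-N}$. When the products are expanded, only terms of even degree remain. Thus $\Lambda=\bar\Lambda$ for $N\le1$, and $|\Lambda-\bar\Lambda|\le CN2^Nx_ny_n$ for $N\ge2$.

The squared Hellinger distance on the cell is consequently at most
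$$\mathrm E\frac{(\Lambda-\bar\Lambda)^2}{\Lambda}\le Cx_n^2y_n^2\sum_{N\ge2}\frac{(Cn/K)^NN^28^N}{N!}\le C'x_n^2y_n^2\frac{n^2}{K^2}.$$
Summing over the cells gives $O(n/K)=o(1)$. $\square$

### B.2 Proof of Proposition 3.1

The conditional mean identity is part of Lemma B.1. For any flow, backward induction using (3.1) and (3.2) shows that $(u_v)_A=0$ whenever $A\notin\mathcal K_v$. Hence its root is admissible.

Conversely, fix $A\in\mathcal K_\varnothing$ and mark the root. At a marked node in $\mathcal S$, mark one child whose family contains $A$. At a marked node outside $\mathcal S$, mark both children. By (3.1), every marked history has $A\in\mathcal K_v$. Let $c_v^A$ indicate the marked histories. Then $(c_v^Ah_A)_v$ is a flow with root $h_A$, and summing over $A$ gives (3.3). $\square$

### B.3 Proof of Theorem 3.1

Take $\mathcal S=\mathcal M$. If $h$ is admissible, then $\mathrm E[h]=\mathrm E[\Phi(u)]$ for the flow (3.3), and the right side is identified.

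Otherwise, choose $A\notin\mathcal K_\varnothing$ with $h_A\ne0$. The set $A$ is nonempty. For large $J$, the polynomial $y=\Pi_Jh_A$ satisfies $\int hy\,d\nu>0$, and $\nu_ty=0$ for every $t\in A$.

Mark the root. At a marked node in $\mathcal M$, mark both children. At any other marked node, mark one child whose family does not contain $A$. Every marked history has $A\notin\mathcal K_v$. Let $c_v$ indicate the marks, and for small $\tau>0$ put
$$F_v=fp_vw_v+\tau c_vy .$$
The product $p_vw_v$ contains only propensities at nodes outside $\mathcal M$, so $F_v$ is positive and belongs to $C^\gamma$. Also, $F_{v0}=F_{v1}=F_v$ on $\mathcal M$, and $F_{v0}+F_{v1}=F_v$ at other nodes.

Define a new law with density $F_\varnothing=f+\tau y$, unchanged propensities on $\mathcal M$, and propensities $F_{vj}/F_v$ elsewhere. It belongs to the model. Its joint density at $(z,r)$ is
$$F_r/w_r=fp_r+\tau c_ry/w_r .$$
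A marked pattern omits some $X_t$ with $t\in A$, and $w_r$ depends only on $Z_r$. The added term therefore vanishes when the missing variables are integrated out. The law of $O$ is unchanged, whereas $\mathrm E[h]$ increases by $\tau\int hy\,d\nu$. $\square$

### B.4 Proof of Proposition 4.1

By Lemma B.1, the images of null flows form a closed subspace. Each component of $\varphi$ is obtained by taking the image of any flow with the required root and subtracting its projection on that subspace. Since $\Phi$ is injective on flows, $u^*$ exists and is unique. Jensen's inequality gives $V\ge H'\mathrm E[g^0g^{0\prime}]H>0$.

Fix $v\in\mathcal S$ and a bounded $q(Z_v)$. The function $\xi_vq$ satisfies condition 2 of Lemma B.1 with $h=0$. It is therefore orthogonal to $\varphi$, and
$$0=\mathrm E[\varphi\xi_vq]=\mathrm E\big[I_vq\{w_{v1}\mu_{v1}(u^*)-w_{v0}\mu_{v0}(u^*)\}\big].$$
Thus $w_{vj}\mu_{vj}(u^*)$ does not depend on $j$. The augmentation at $v$ in (4.2) equals this common value times $\sum_j(I_vp_{j|v}-I_{vj})=0$. $\square$

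### B.5 Proof of Theorem 4.1

Summing $\sum_jI_{vj}\omega_{vj}u_{vj}-I_v\omega_vu_v$ over all nodes gives $\sum_rI_r\omega_ru_r-u_\varnothing$. By (3.2), the summand is zero outside $\mathcal S$ and equals $\sum_j(I_{vj}\omega_{vj}-I_v\omega_v)u_{vj}$ on $\mathcal S$. Hence
$$\Psi-u_\varnothing=\sum_{v\in\mathcal S}\sum_j(I_{vj}\omega_{vj}-I_v\omega_v)(u_{vj}-m_{vj}).$$
Conditioning each term on $(Z,I_v)$ replaces $I_{vj}$ by $I_vp_{j|v}$. The functions $\omega_v$, $a_{vj}$ and $p_{j|v}$ depend only on $Z_v$, so conditioning further on $(Z_v,I_v)$ gives (4.3). $\square$

### B.6 Proof of Theorem 4.2

Compactness and Assumption I imply $\beta_n\to\beta^0$. Fix one assignment of the folds, and put $\check u=u(\beta_n)+\hat u$ and $\hat\Psi=\Psi(O;\check u,\hat a,\hat m)$. The root of $\check u$ has mean zero under $P_n$. By Theorem 4.1,
$$\mathrm E_n\hat\Psi=\sum_{v\in\mathcal S}\sum_j\mathrm E_n[(I_{vj}\hat\omega_{vj}-I_v\hat\omega_v)\psi_{vj}],\qquad\psi_{vj}=\mathrm E_n[\check u_{vj}\mid Z_v,I_v=1]-\hat m_{vj}.$$

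Lemma A.1 gives $\|\psi_{vj}\|_2\to_p0$. To bound the Hölder norm, write the conditional expectation as a ratio of integrals over the variables outside $Z_v$. Propensities at ancestors in $\mathcal M$ cancel from this ratio, since they depend only on $Z_v$. The density and the remaining propensities are bounded in $C^\gamma$ and bounded away from zero. Therefore
$$\|\psi_{vj}\|_{C^\gamma}\le C\|\check u_{vj}\|_{C^\gamma}+\|\hat m_{vj}\|_{C^\gamma}=O_p((\log n)^C).$$
Lemma A.2 now yields $\mathrm E_n\hat\Psi=o_p(n^{-1/2})$.

Lemmas A.1 and A.2 and Proposition 4.1 also give $\mathrm E_n|\hat\Psi-\varphi|^2\to_p0$. Apply Chebyshev's inequality to the evaluation fold, conditionally on the other folds, and sum over the three assignments. This gives
$$\sqrt n\,\hat g(\beta_n)=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(O_i)-\mathrm E_n\varphi\}+o_p(1).\tag{B.1}$$
Since $dP_n/dP\to1$ uniformly, the Lindeberg theorem shows that (B.1) converges to $N(0,V)$.

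The parameter enters $\hat g$ only through the average of $\sum_rI_r\hat\omega_ru_r(\beta)$. The weights converge uniformly, and $u_r(\beta)$ and its derivative are jointly continuous on a compact set. Thus $\hat g(\beta)$ and its derivative converge in probability, uniformly in $\beta$, to $\mathrm E[H'g(Z;\beta)]$ and its derivative. It follows that $\hat\beta\to_p\beta^0$ and $\hat G\to_pH'G$.

With probability tending to one, $\hat G'\hat V^{-1}\hat g(\hat\beta)=0$. Substituting
$$\hat g(\hat\beta)=\hat g(\beta_n)+\{H'G+o_p(1)\}(\hat\beta-\beta_n)$$
and using (B.1) and $\hat V\to_pV$ proves both claims. $\square$

### B.7 Proof of Theorem 4.3

Fix $\delta>0$, a vector $\dot\beta$ with $c'\dot\beta=1$, and a number $\iota>\dot\beta'\mathcal I_{\mathcal S}\dot\beta$. We will prove
$$\liminf_{n}\ \inf_{\check\beta}\mathrm{Risk}_{n,\delta}(\check\beta)\ge\mathrm E\,\ell(N(0,1/\iota)).\tag{B.2}$$
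We first choose a nearly least favorable direction that is nonignorable outside $\mathcal S$. We then reproduce it with mixtures of laws that satisfy SMAR($\mathcal M$). Let $\mathcal R=\mathcal M\setminus\mathcal S$ be the set of rough nodes.

**Step 1: choice of direction.** Define
$$\mathsf N(y)=\inf\{\|S(e)\|_P:\mathrm E[g^0s]=y\},\qquad y\in\mathbb R^{d_g}.$$
This is a finite seminorm because $\mathrm E[g^0g^{0\prime}]$ is invertible.

If $x$ is orthogonal to its kernel, then $|x'y|\le C\mathsf N(y)$ for all $y$. The map $S(e)\mapsto\mathrm E[x'g^0s]$ is then a well-defined bounded linear functional. By the Riesz representation theorem, Lemma B.1 and Proposition 3.1, $x'g^0$ is admissible. So $x$ lies in the range of $H$. We conclude that $\mathsf N$ vanishes on $\ker H'$.

Take $y=-G\dot\beta$ and $S^*=y'HV^{-1}\varphi$. This function is orthogonal to the images of null flows. By Lemma B.1, it is the limit of some sequence $S(e^m)$. The corresponding vectors $y^m=\mathrm E[g^0s^m]$ satisfy
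$$H'y^m=\mathrm E[\varphi S(e^m)]\to H'y .$$
Hence $\mathsf N(y^m-y)\to0$, and $\mathsf N(y)^2\le\|S^*\|_P^2=\dot\beta'\mathcal I_{\mathcal S}\dot\beta$. There is therefore an $e$ with
$$\mathrm E[g^0s]=-G\dot\beta,\qquad\|S(e)\|_P^2<\iota.\tag{B.3}$$

We next make $e$ smooth while preserving (B.3). For a large fixed $J$, replace $s$ by $\Pi_Js$ and add a small linear combination of the components of $g^0$ to restore the equality. Then subtract the mean of $s$. This does not increase $\|S(e)\|_P$, since $\mathrm ES(e)=\mathrm Es$. Now $s\in C^\gamma$ and $\mathrm Es=0$.

For $v\notin\mathcal M$, replace $e_v$ by $\bar e_v=\Pi_Je_v$. For $v\in\mathcal R$, replace $e_v$ by $\bar e_v+y_v/f$, where
$$\bar e_v=\Pi_J\mathrm E[e_v\mid Z_v],\qquad y_v=\Pi_J\{f(e_v-\mathrm E[e_v\mid Z_v])\}.$$
These replacements converge to $e_v$ as $J\to\infty$, so (B.3) persists for large $J$. For rough $v$, the polynomial $\bar e_v$ depends only on $Z_v$, and $y_v$ integrates to zero over the variables outside $Z_v$.

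**Step 2: perturbations within the model.** Choose $\epsilon_1>0$ such that $(1+\epsilon_1)(\alpha_v+\gamma)<d_v/2$ on $\mathcal R$. For each rough $v$, cut the continuous part of $Z_v$ into $K_v=l_v^{d_v}$ equal cubes, where $l_v=\lceil n^{(1+\epsilon_1)/d_v}\rceil$. Then $n/K_v\to0$.

Take $\chi_v\in C_c^\infty((0,1)^{d_v})$ with values in $[0,1]$. On the $i$th cube, let $\Delta_v$ be a rescaled copy of $\chi_v$ multiplied by a sign $\lambda_{vi}$. All signs, at all nodes, are independent and uniform. The function $\Delta_v^2$ does not depend on the signs, and $\|\Delta_v^2-1\|_2=\|\chi_v^2-1\|_2$.

Let $e^{(n)}$ be obtained from $e$ by setting
$$e_v^{(n)}=\bar e_v+\Delta_v^2y_v/f\qquad(v\in\mathcal R).$$
Fix the $\chi_v$ so close to one in $L^2$ that $\|S(e^{(n)})\|_P^2<\iota$ for every $n$.

Put
$$\eta_v=n^{-\alpha_v/(2\alpha_v+2\gamma)},\qquad\zeta_v=n^{-\gamma/(2\alpha_v+2\gamma)} .$$
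Then $\eta_v\zeta_v=n^{-1/2}$, $\eta_vl_v^{\alpha_v}\to0$ and $\zeta_vl_v^\gamma\to0$. Let $\tau$ range over a fixed finite set, and write $\tau_n=\tau/\sqrt n$. Attach $\tau$ to the smaller amplitude:
$$(\eta_v^\tau,\zeta_v^\tau)=\begin{cases}(\eta_v,\tau\zeta_v),&\alpha_v\le\gamma,\\(\tau\eta_v,\zeta_v),&\alpha_v>\gamma.\end{cases}$$
Define $P_{\tau,\lambda}$ by the density
$$f_{\tau,\lambda}=f+\tau_nfs+\sum_{v\in\mathcal R}\zeta_v^\tau\Delta_vy_v$$
and the response probabilities
$$
p_{1|v}\ \ (v\in\mathcal S),\qquad p_{1|v}+\tau_n\bar e_v\ \ (v\notin\mathcal M),\qquad p_{1|v}+\tau_n\bar e_v+\eta_v^\tau\Delta_v\ \ (v\in\mathcal R).
$$
The density integrates to one, and SMAR($\mathcal M$) holds. Since $\|\Delta_v\|_{C^a}\le Cl_v^a$ for each fixed $a>0$, every perturbation tends to zero in its Hölder norm, uniformly in $\lambda$.

It remains to enforce the moment condition at $\beta_\tau=\beta^0+\tau_n\dot\beta$. By (B.3),
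$$\int g(\cdot;\beta_\tau)f_{\tau,\lambda}\,d\nu=o(n^{-1/2})+\sum_{v\in\mathcal R}\zeta_v^\tau\int g(\cdot;\beta_\tau)\Delta_vy_v\,d\nu .$$
Each integral on the right is a sum of $K_v$ independent centered terms of size $O(1/K_v)$. The whole expression is thus $o(n^{-1/2})$, uniformly on a set of signs whose probability tends to one.

On that set, subtract $f\,x'g^0$ from the density, where
$$x=\mathrm E[g(Z;\beta_\tau)g^{0\prime}]^{-1}\int g(\cdot;\beta_\tau)f_{\tau,\lambda}\,d\nu=o(n^{-1/2}).$$
The corrected density integrates to one and satisfies the moment condition exactly. For large $n$, the corrected law paired with $\beta_\tau$ lies in $\mathcal N_\delta$. By (F), the correction changes expected losses by $o(1)$.

Consequently, for any prior $\varpi$ on the finite set of values of $\tau$, and uniformly over estimators,
$$\mathrm{Risk}_{n,\delta}(\check\beta)\ge\sum_\tau\varpi_\tau\,\mathrm E_\lambda\mathrm E_{P_{\tau,\lambda}}\ell\big(\sqrt n\,c'(\check\beta-\beta^0)-\tau\big)-o(1).\tag{B.4}$$

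**Step 3: passage to nonignorable response.** Modify the rough nodes one at a time. At node $v$, delete the oscillating term whose amplitude carries $\tau$, and add $\tau_n\Delta_v^2y_v/f$ to the response probability. We claim that each modification changes the mixture law of $n$ copies of $(Z,R)$ by $o(1)$ in total variation.

Fix the signs at all other nodes and drop the subscript $v$. Let $F(z)$ and $\Gamma(r\mid z)$ be the current density and response mechanism with both oscillating terms of this node omitted. The mechanism is affine in the response probability at this node. Let $\dot\Gamma$ be its slope. None of $F$, $\Gamma$, $\dot\Gamma$ depends on this node's signs.

Before the modification, the joint density is
$$(F+\zeta^\tau\Delta y)(\Gamma+\eta^\tau\Delta\dot\Gamma)=\{F\Gamma+\tau_n\Delta^2y\dot\Gamma\}+\Delta\,(\zeta^\tau y\Gamma+\eta^\tau F\dot\Gamma).$$
After it, the joint density is
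$$
\{F\Gamma+\tau_n\Delta^2y\dot\Gamma F/f\}+\Delta\times\begin{cases}\eta F\dot\Gamma,&\alpha_v\le\gamma,\\ \zeta y(\Gamma+\tau_n\Delta^2y\dot\Gamma/f),&\alpha_v>\gamma.\end{cases}
$$
For large $n$, both are probability densities for all signs. The terms in braces do not involve this node's signs, and they differ by $o(n^{-1/2})$ because $F/f\to1$ uniformly. The remaining terms are $O(\max(\eta,\zeta))$ and differ by $O(\min(\eta,\zeta))$.

Since $\eta\zeta=n^{-1/2}$, Lemma B.2 applies with the $K_v$ cubes as cells. Its conditions hold uniformly in the other signs, and averaging over those signs proves the claim.

Let $Q_{\tau,\lambda}$ be the law obtained after all modifications. Because $O$ is a function of $(Z,R)$, we may replace $P_{\tau,\lambda}$ by $Q_{\tau,\lambda}$ in (B.4).

**Step 4: the limit experiment.** The law $Q_{\tau,\lambda}$ is obtained from $Q_{0,\lambda}$ by adding $\tau_nfs$ to the density and $\tau_ne_v^{(n)}$ to the response probability at each $v\notin\mathcal S$. The density and propensities of $Q_{0,\lambda}$ converge uniformly to those of $P$.

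The joint density is a polynomial in $\tau_n$ with bounded coefficients. Hence the likelihood ratio for one observation $O$ is
$$1+\tau_nS_{n,\lambda}+\tau_n^2U_{n,\lambda,\tau}.$$
Here $S_{n,\lambda}$ and $U_{n,\lambda,\tau}$ are uniformly bounded and centered under $Q_{0,\lambda}$, and $S_{n,\lambda}-S(e^{(n)})\to0$ uniformly.

For each $n$, choose signs $\lambda_n$ that minimize the Bayes risk for estimating $\tau$ under $\varpi$ in the experiment $(Q_{\tau,\lambda})_\tau$. This minimum is a lower bound for the average in (B.4), up to $o(1)$.

Every subsequence has a further subsequence along which the variance of $S_{n,\lambda_n}$ converges to some $\iota'\le\iota$. By a Taylor expansion and the central limit theorem, the sample likelihood ratios $\Lambda_{n,\tau}$ then converge jointly in distribution under $Q_{0,\lambda_n}$ to
$$\exp(\tau Y-\tau^2\iota'/2),\qquad Y\sim N(0,\iota').$$
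The Bayes risk is the expectation under $Q_{0,\lambda_n}$ of
$$\inf_{d\in\mathbb R}\sum_\tau\varpi_\tau\Lambda_{n,\tau}\ell(d-\tau),$$
which is a nonnegative continuous function of the likelihood ratios. Its limit inferior is therefore at least the Bayes risk in the Gaussian shift experiment with information $\iota'$. That risk is at least the one with information $\iota$.

With information $\iota$ and prior $N(0,B)$, Anderson's lemma gives Bayes risk $\mathrm E\,\ell(N(0,(\iota+B^{-1})^{-1}))$. Finitely supported priors approximate this value, because $\ell$ is bounded and uniformly continuous and the normal law is continuous in its mean in total variation. Letting $B\to\infty$ proves (B.2).

**Step 5: conclusion.** For (a), take $\dot\beta=\mathcal I_{\mathcal S}^{-1}c/(c'\mathcal I_{\mathcal S}^{-1}c)$ and let $\iota$ decrease to $1/(c'\mathcal I_{\mathcal S}^{-1}c)$. For (c), rescale the given $\dot\beta$ so that $c'\dot\beta=1$, and let $\iota\downarrow0$.

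For (b), part (a) gives one inequality. If it were strict, there would be a subsequence, radii $\delta_n\to0$ and pairs $(P_n,\beta_n)\in\mathcal N_{\delta_n}$ along which the expected loss of $\hat\beta$ stays above the bound by a fixed amount. This contradicts Theorem 4.2, since $\ell$ is bounded and continuous. $\square$

### B.8 Proof of Proposition 5.1

The optimal flow is linear in its root, so it suffices to treat scalar $h$. With $f\equiv1$ and constant propensities, the constraints in Lemma B.1 and the objective $\mathrm E\phi^2=\sum_rp_r\|\phi_r\|_2^2$ separate over the Hoeffding components. Fix one component $A$.

We claim that, given $\phi_v\ne0$, the least feasible value of $\mathrm E[\phi^2\mid I_v=1]$ is $\kappa_v(A)\|\phi_v\|_2^2$, where $\infty$ means infeasibility. This holds at patterns. Outside $\mathcal S$, the constraint $\phi_{v0}=\phi_{v1}=\phi_v$ gives the arithmetic mean in (5.1).

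On $\mathcal S$, we minimize $\sum_jp_{j|v}\kappa_{vj}\|\phi_{vj}\|_2^2$ subject to $\sum_jp_{j|v}\phi_{vj}=\phi_v$. By Cauchy–Schwarz the minimum is $\kappa_v\|\phi_v\|_2^2$. When finite, it is attained at $\phi_{vj}=(\kappa_v/\kappa_{vj})\phi_v$. Evaluating at the root and summing over $A$ proves the result. $\square$

### B.9 Proof of Proposition 5.2

By (3.1), $\mathcal K_\varnothing$ consists of the empty set, $\{1\}$ and $\{2\}$. This proves the first claim. Define
$$\phi=\mathrm E[g^0\mid W]+\frac{I_1}{p_1}(g_1-\mathrm E[g_1\mid W])+\frac{I_{01}}{p_{01}}(g_2-\mathrm E[g_2\mid W]).$$
Then $\phi_\varnothing=g^0$ and $\phi_{10}=\phi_{11}$, so $\phi$ is the image of a flow with root $g^0$.

In a null flow, $u_1=u_{10}=u_{11}$ depends only on $(W,X_1)$, while $u_0=-u_1$ depends only on $(W,X_2)$. All entries therefore depend only on $W$. Its image is a function of $(W,I_1,I_{01})$ with conditional mean zero given $W$.

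Since $\mathrm E[\phi\mid W,I_1,I_{01}]=\mathrm E[g^0\mid W]$, the function $\phi$ is orthogonal to every such image. Hence $\phi=\varphi$. Its three terms are uncorrelated, and their variances give the formula. $\square$

### B.10 Proof of Corollary 5.1

The smooth nodes are those with fewer than $k$ ones. At a node $v$ with $k$ ones, every later operation in (3.1) is an intersection, so $\mathcal K_v$ consists of the subsets of $\operatorname{obs}(v)$. Every earlier operation is a union. Thus $\mathcal K_\varnothing=\{A:|A|\le k\}$.

Likewise, at such a node, $\kappa_v(A)$ is one if $A\subseteq\operatorname{obs}(v)$ and infinite otherwise. The harmonic recursion then shows that $1/\kappa_\varnothing(A)$ is the probability that $A$ is contained in the first $k$ observed indices. For $A=\{T\}$ this probability is $\tfrac12\Pr[\operatorname{Binomial}(T-1,1/2)\le k-1]$. Proposition 5.1 and Theorem 4.3 complete the proof. $\square$

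## References

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Bolouri, K. (2026). Efficient estimation and the cost of complete-case coarsening under monotone sequential MAR. arXiv:2609.17778.

Chaudhuri, S. and Guilkey, D. K. (2016). GMM with multiple missing variables. *Journal of Applied Econometrics* 31, 678–706.

Chernozhukov, V., Newey, W., Singh, R. and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

Harel, O. and Schafer, J. L. (2009). Partial and latent ignorability in missing-data problems. *Biometrika* 96, 37–50.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

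Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18, 925–938.

Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine* 16, 39–56.

Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Technical report: Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:1601.05820.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

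Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.

Yang, S. (2022). A doubly robust GMM estimator for sequential non-monotone missingness. arXiv:2201.01010, revised version.

Zhou, Y., Little, R. J. A. and Kalbfleisch, J. D. (2010). Block-conditional missing at random models for missing data. *Statistical Science* 25, 517–532.
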